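# Matrix Scaling by Nested Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We want to multiply the rows and columns of a nonnegative $n\times n$ matrix by positive factors so that they attain prescribed sums with total $h$. Rote and Zachariasen showed that, when this is possible, an absolute error $\varepsilon\le h$ can be reached in $O(n^4(\log n+\log\frac h\varepsilon))$ steps, and also in $O(n^3\frac h\varepsilon)$ steps.

We give a short, self-contained proof. Under the same assumptions, a single algorithm takes $O(n^4\log(1+\frac h{n\varepsilon}))$ arithmetic operations, which implies both bounds.

The algorithm grows a set of rows and columns, one at a time, and rescales the set by an explicit factor after each addition. The analysis consists of expanding a square and applying the Cauchy–Schwarz inequality to a telescoping sum.

## 1 Introduction

**The Matrix Scaling Problem.** Let $A=(a_{ij})$ be a nonnegative $n\times n$ matrix, and let $r=(r_i)$ and $s=(s_j)$ be positive vectors with the same sum $h$. We look for positive multipliers $\lambda_i,\mu_j$ such that the numbers $x_{ij}=a_{ij}\lambda_i\mu_j$ satisfy

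$$\Bigl|\sum_{j}x_{ij}-r_i\Bigr|\le\varepsilon\quad\text{for all }i,\qquad \Bigl|\sum_{i}x_{ij}-s_j\Bigr|\le\varepsilon\quad\text{for all }j.\tag{1}$$

We call the input *feasible* if there are numbers $y_{ij}\ge0$ with

$$\sum_j y_{ij}=r_i,\qquad \sum_i y_{ij}=s_j,\qquad y_{ij}=0\text{ whenever }a_{ij}=0.\tag{2}$$

In particular, every input that can be scaled exactly is feasible. We assume throughout that $n\ge2$ and $0<\varepsilon\le h$. (If $n=1$ or $\varepsilon>h$, it suffices to normalize $A$ to total sum $h$.)

**Applications.** Matrix scaling is used for fitting contingency tables, for preconditioning, and for approximating permanents [8]. Idel [7] surveys its history.

**Previous Results.** Linial, Samorodnitsky, and Wigderson [8] found the first algorithm whose number of operations is polynomial in $n$ and $\log\frac h\varepsilon$ and independent of the entries of $A$. They keep the sums on one side of the matrix exact, sort the errors on the other side, and rescale everything beyond the largest gap in the sorted list. Progress is measured by the sum of squared errors. Dadush and Ramachandran [6] improved this method by choosing the step so that the total mass moved is comparable to the gap. Up to logarithmic factors, the two algorithms take $n^7$ and $n^5$ operations on dense matrices.

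Rote and Zachariasen [9, Theorem 4] obtained the bounds $O(n^4(\log n+\log\frac h\varepsilon))$ and $O(n^3\frac h\varepsilon)$ by a different route. They pass to an integer version of the problem and identify it, through duality, with a convex-cost flow problem. They solve this by shortest augmenting paths on successively finer grids, allowing for rounded targets that are no longer feasible, and finally minimize the largest remaining discrepancy.

Faster algorithms, based on Newton and interior-point methods, are known when the running time may depend on the magnitudes of the entries or multipliers [1, 4, 5].

**Our Contribution.** We prove both bounds of Rote and Zachariasen, in a slightly stronger form, without discretization, minimum-cost flows, duality, or shortest paths (Theorem 1 in Section 4). The proof uses no outside result, not even the existence theorem for scalings. It bypasses the integer problem of [9], about which we claim nothing.

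Our basic step (Lemma 1) is a variant of the gap step of [8], analyzed as in [6]. We treat rows and columns alike, so that the step changes the potentials on one side of a cut, as in dual methods for network flows [2]. This gives a closed formula for the step length. The new idea is to use a whole chain of nested cuts instead of the one cut with the largest gap. The gaps along the chain add up to a constant fraction of the maximum error or more (Lemma 2). Yet, with labels like those in Dijkstra's algorithm, the whole chain costs only $O(n^2)$ operations (Lemma 3).

Section 5, which is not needed for Theorem 1, recovers the bound of [9, Theorem 5] on the length of the numbers.

## 2 Moving Excess Across a Cut

As in [9], we form a bipartite graph with row vertices $R_i$, column vertices $S_j$, and an arc $(R_i,S_j)$ for each $a_{ij}>0$. This arc carries the positive flow $x_{ij}=a_{ij}\lambda_i\mu_j$. The *excess* of a vertex is

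$$e(R_i):=r_i-\sum_j x_{ij},\qquad e(S_j):=\sum_i x_{ij}-s_j .$$

The $2n$ excesses sum to zero, and (1) says that $\|e\|_\infty\le\varepsilon$.

Let $U$ be a nonempty proper subset of the vertices. Let $P$ be the total flow on the arcs leaving $U$, and $Q$ the total flow on the arcs entering $U$. The total excess in $U$ is

$$e(U)=b(U)-P+Q,\qquad\text{where } b(U):=\sum_{R_i\in U}r_i-\sum_{S_j\in U}s_j .\tag{3}$$

To *lift* $U$ by a factor $t\ge1$, we multiply $\lambda_i$ by $t$ for all $R_i\in U$ and divide $\mu_j$ by $t$ for all $S_j\in U$. Flows leaving $U$ are multiplied by $t$, flows entering $U$ are divided by $t$, and all other flows stay the same. Hence no excess inside $U$ increases, and no excess outside $U$ decreases. The total amount of excess that moves out of $U$ is

$$m=P(t-1)+Q(1-1/t).\tag{4}$$

The *gap* of $U$ is $g:=\min_{u\in U}e(u)-\max_{w\notin U}e(w)$. When it is positive, we use the factor

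$$t:=1+\frac{g}{\max\{4P,\;4Q-g\}}.\tag{5}$$

**Lemma 1.** *Suppose that the input is feasible and $U$ has gap $g>0$. Then the denominator in (5) is positive, and lifting $U$ by $t$ moves an amount $m$ with $g/4\le m\le g/2$. The lift decreases $\|e\|_2^2$ by at least $\frac38g^2$ and does not increase $\|e\|_1$.*

*Proof.* Since the excesses sum to zero,

$$e(U)=\frac1{2n}\sum_{u\in U}\sum_{w\notin U}\bigl(e(u)-e(w)\bigr)\ge\frac{2n-1}{2n}\,g\ge\frac34\,g.\tag{6}$$

If $P=0$, no arc leaves $U$, and (2) implies $b(U)\le0$. Then $Q\ge\frac34g$ by (3) and (6). So the denominator is always positive.

The inequalities $P(t-1)\le g/4$ and $Q(1-1/t)\le g/4$ can be rewritten as $4P(t-1)\le g$ and $(4Q-g)(t-1)\le g$. By (5), both hold, and one of them is an equation. Thus $g/4\le m\le g/2$.

Let $d_v\ge0$ be the absolute change of $e(v)$. These numbers sum to $m$ on each side of the cut. Therefore $\|e\|_2^2$ decreases by

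$$2\sum_{u\in U}e(u)d_u-2\sum_{w\notin U}e(w)d_w-\sum_v d_v^2\;\ge\;2gm-2m^2\;\ge\;\tfrac38g^2 .$$

As $m\le g/2$, the gap is still nonnegative after the lift. So all new excesses inside $U$ are nonnegative, or all new excesses outside $U$ are nonpositive. On that side, the sum of absolute values has dropped by $m$. On the other side, it has grown by at most $m$. $\square$

## 3 Sweeping Through Nested Cuts

A *sweep* starts with $U=\emptyset$ and performs the following step for $k=1,\dots,2n-1$:

> Choose a vertex $v_k\notin U$ with the largest current excess, and add it to $U$.
> Set $g_k:=e(v_k)-\max_{w\notin U}e(w)$.
> If $g_k>0$, lift $U$ by the factor (5), with $g=g_k$.

**Lemma 2.** *For a feasible input, a sweep that starts with $\|e\|_\infty=E$ decreases $\|e\|_2^2$ by at least $E^2/(12n)$. It does not increase $\|e\|_1$.*

*Proof.* Let $\ell_k$ be the excess of $v_k$ at the moment when it is chosen. We regard the remaining vertex $v_{2n}$ as chosen at the end of the sweep.

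We claim that when $v_k$ is chosen, $\ell_k$ is the smallest excess among $v_1,\dots,v_k$. This is trivial for $k=1$. If it holds for some $k<2n$, then $g_k\ge0$ is the gap of $U$, and by Lemma 1, step $k$ moves at most $g_k/2$. Afterwards, all excesses in $U$ are at least $\ell_k-g_k/2$. The largest excess outside $U$ was $\ell_k-g_k$, and its new value $\ell_{k+1}$ satisfies

$$\ell_k-g_k\;\le\;\ell_{k+1}\;\le\;\ell_k-g_k/2.\tag{7}$$

This proves the claim for $k+1$. In particular, Lemma 1 applies to every lift, and $\|e\|_1$ does not increase.

Let $G:=\sum_k g_k$, and let $e_{\max}\ge0\ge e_{\min}$ be the extreme excesses at the start of the sweep. Summing the left inequality of (7) gives $\ell_{2n}\ge e_{\max}-G$. On the other hand, $\ell_{2n}$ is the smallest final excess, and no vertex has gained more than $G/2$. Thus $\ell_{2n}\le e_{\min}+G/2$. Together,

$$G\ge\tfrac23(e_{\max}-e_{\min})\ge\tfrac23E.\tag{8}$$

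By Lemma 1 and the Cauchy–Schwarz inequality, $\|e\|_2^2$ decreases by at least

$$\frac38\sum_k g_k^2\;\ge\;\frac38\cdot\frac{G^2}{2n}\;\ge\;\frac{E^2}{12n}.\qquad\square$$

**Lemma 3.** *A sweep can be carried out with $O(n^2)$ arithmetic operations and comparisons.*

*Proof.* Besides the multipliers, we store two labels for each vertex $w\notin U$: its excess $e(w)$, and the total flow $c(w)$ on the arcs between $w$ and $U$. Initializing them takes $O(n^2)$ operations.

In step $k$, we read off $v_k$ and $g_k$ from the labels $e(w)$. For each neighbor $w\notin U$ of $v_k$, we add the flow between $v_k$ and $w$ to $c(w)$. Now $P$ is the sum of $c(w)$ over the columns outside $U$, and $Q$ is the sum over the rows outside $U$. The lift multiplies $c(w)$ by $t$ if $w$ is a column and divides it by $t$ if $w$ is a row. In both cases, $e(w)$ grows by the absolute change of $c(w)$. Including the update of the multipliers, the step takes $O(n)$ operations. $\square$

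## 4 Scaling the Matrix

The algorithm starts with $\lambda_i=h/\sum_{p,q}a_{pq}$ and $\mu_j=1$, and it repeats sweeps as long as $\|e\|_\infty>\varepsilon$.

The initial flows sum to $h$, so $\|e\|_1\le4h$ at the start. By Lemma 2, this bound persists. For a given $D>0$, let us count the sweeps that begin with $D<\|e\|_\infty\le2D$. Before the first of them,

$$\|e\|_2^2\le\min\bigl\{2n\|e\|_\infty^2,\ \|e\|_1\|e\|_\infty\bigr\}\le\min\{8nD^2,\ 8hD\}.$$

Each of them decreases $\|e\|_2^2$ by at least $D^2/(12n)$, and no sweep increases it. Hence there are at most $96n^2\min\{1,\frac h{nD}\}$ such sweeps.

We sum over $D=\varepsilon,2\varepsilon,4\varepsilon,\dots$ and write $z:=\frac h{n\varepsilon}$. The total number of sweeps is at most

$$96n^2\sum_{k\ge0}\min\{1,\,z/2^k\}=O\bigl(n^2\log(1+z)\bigr),$$

because the series equals $2z$ for $z\le1$ and is at most $3+\log_2z$ for $z>1$. Each sweep costs $O(n^2)$ operations by Lemma 3, and so do the initialization and each stopping test. We have proved:

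**Theorem 1.** *For a feasible input with $n\ge2$ and $0<\varepsilon\le h$, positive multipliers satisfying (1) can be computed with*

$$O\Bigl(n^4\log\Bigl(1+\frac h{n\varepsilon}\Bigr)\Bigr)$$

*additions, subtractions, multiplications, divisions, and comparisons. In particular, the number of operations is both $O(n^4(\log n+\log\frac h\varepsilon))$ and $O(n^3\frac h\varepsilon)$.* $\square$

As in [6], feasibility need not be tested in advance. Given $A\ne0$, we used it only to show that the denominator in (5) is positive. If the denominator ever vanishes, then $P=0$ and $Q\le g/4$, so $b(U)\ge g/2>0$ by (3) and (6). Since no arc leaves $U$, this set certifies that (2) has no solution.

## 5 Numerical Accuracy

So far, arithmetic was exact. We now show that short floating-point numbers suffice for a feasible input. We first divide $A$ by its total sum, and $r$, $s$, and $\varepsilon$ by $h$. Thus $h=\sum a_{ij}=1$, and all multipliers start at 1. Let $L$ be the ratio between the largest and the smallest positive entry of $A$.

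We make one change in the algorithm: a lift is omitted if $g_k<\gamma:=\varepsilon/(6n)$. The input and all operations are rounded with relative error at most $\eta:=(\varepsilon/n)^C$, for a sufficiently large constant $C$. The implied constants below do not depend on $C$. It is enough to reach accuracy $2\varepsilon$, since $\varepsilon$ can be halved beforehand.

The symbols $g_k,\ell_k,t$ now denote computed values. The symbols $x_{ij},e,P,Q,m$ denote the exact values that belong to the unrounded input and the stored multipliers. We analyze the run as long as $\|e\|_1\le5$, so that the total flow is at most 6, and we will see that this bound never fails.

*The labels.* The labels $c(w)$ are built anew in each sweep, by adding, multiplying, and dividing nonnegative numbers. Hence they have relative error $O(n\eta)$, and so do the computed sums $\tilde P$ and $\tilde Q$. The excess labels therefore have absolute error $O(n^2\eta)$. Rounding the multipliers after a lift changes each flow by a factor $1+O(\eta)$, and thus it changes $e$ by $O(\eta)$ in the 1-norm.

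*One step.* Assume inductively that in step $k$, all excesses in $U$ are at least $\ell_k-O(kn^2\eta)$. Then the true gap is at least $g_k-O(n^3\eta)$. If $g_k\ge\gamma$, the argument of Lemma 1 shows that the computed denominator is positive. Up to a factor $1+O(\eta)$, the computed $t$ is the value of (5) for $g_k,\tilde P,\tilde Q$. Since $\tilde Pt$ and $\tilde Q$ are $O(1)$, equation (4) gives

$$g_k/4-O(n\eta)\le m\le g_k/2+O(n\eta).$$

So (7) holds with an additive error $O(n^2\eta)$, as it also does when the lift is omitted. This carries the inductive assumption to step $k+1$. The last two arguments of Lemma 1 now show that a lift decreases $\|e\|_2^2$ by at least $\frac38g_k^2-O(n^3\eta)$ and increases $\|e\|_1$ by at most $O(n^4\eta)$.

*The number of sweeps.* A sweep starts only if $E=\|e\|_\infty\ge\varepsilon-O(n^2\eta)$, and (8) becomes $G\ge\frac23E-O(n^3\eta)$. The omitted gaps sum to less than $\varepsilon/3$, so the others sum to at least $E/4$. Hence the sweep decreases $\|e\|_2^2$ by at least

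$$\frac38\cdot\frac{(E/4)^2}{2n}-O(n^4\eta)\ge\frac{E^2}{100n}.$$

The count in Section 4 therefore holds with different constants. In particular, there are $O(n^2/\varepsilon)$ lifts. Together they raise $\|e\|_1$, which is initially at most 4, by $O(n^6\eta/\varepsilon)<1$. So the bound $\|e\|_1\le5$ never fails, and the algorithm stops with $\|e\|_\infty\le2\varepsilon$.

*The exponents.* We fix a solution $y$ of (2) and use the standard entropy potential for matrix scaling (see, for example, [3]), in the form

$$f:=\sum_{a_{ij}>0}\bigl(x_{ij}-y_{ij}\ln x_{ij}\bigr).$$

Every term is nonnegative, because $0\le y_{ij}\le1$. The positive entries of $A$ are at least $1/(n^2L)$, so initially $f\le1+\ln(n^2L)$.

Imagine performing a lift continuously, with a factor $\tau$ that grows from 1 to $t$. By (2), the derivative of $f$ with respect to $\ln\tau$ is $P\tau-Q/\tau-b(U)$. By (3), this is minus the current total excess of $U$. By (6) and the bound on $m$, that excess stays at least $g_k/4-O(n^3\eta)\ge\gamma/5$. Hence the lift decreases $f$ by at least $\frac\gamma5\ln t$, while the subsequent rounding changes $f$ by $O(\eta)$. Summing over all lifts,

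$$\sum\ln t\;\le\;T:=\frac5\gamma\bigl(2+\ln(n^2L)\bigr).$$

Thus all multipliers, flows, factors $t$, and nonzero labels $c(w)$ have logarithms of absolute value $O(T)$. The targets, excesses, and gaps are $O(1)$ and are needed only with absolute accuracy, so underflow does them no harm. Exponents with $\log_2T+O(1)$ bits are therefore sufficient. In terms of the original data, we obtain:

**Theorem 2.** *Under the assumptions of Theorem 1, and after normalizing the input as above, the same bound on the number of operations can be achieved with floating-point numbers of $O(\log n+\log\frac h\varepsilon+\log_2\log_2(2L))$ bits.* $\square$
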